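# Approximated Perspective Relaxations: a Short Proof of the Project&Lift Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Approximated Projected Perspective Reformulation (AP²R) rests on a theorem of Frangioni, Furini and Gentile about a single semi-continuous variable with a convex cost and a fixed charge. It says that a suitable translation of the variable yields a program with the same projection as the perspective relaxation. We prove this theorem by one chain of inequalities, which at the same time computes the projection. The argument only requires the translation to minimize the average cost, with one degenerate case in which it is zero. Hence it applies to any closed convex cost that is finite in the interior of a compact nonnegative interval, without the differentiability and unique-stationary-point conditions of the original analysis. The companion theorem for intervals having zero in their interior follows.

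**Keywords** Mixed-Integer NonLinear Problems, Semi-continuous Variables, Perspective Reformulation, Average Cost

**Mathematics Subject Classification** 90C11 · 90C25

## 1 Introduction

Many Mixed-Integer NonLinear Programs (MINLP) describe activities that are either switched off, or run within a given range at a convex cost plus a fixed charge. With one binary variable per activity, such a problem reads

$$\min\ \phi(x)+\sum_{i\in N}\big(f_i(p_i)+c_iu_i\big) \tag{1}$$

$$p^i_{min}u_i\le p_i\le p^i_{max}u_i\ ,\quad u_i\in\{0,1\}\quad (i\in N)\ ,\qquad (p,u,x)\in\mathcal O\ , \tag{2}$$

where each $f_i$ is convex and $f_i(0)=0$. The *Perspective Reformulation* (PR) [2,5] strengthens the continuous relaxation by using $u_if_i(p_i/u_i)$ in place of $f_i(p_i)$, but these terms are harder to optimize. For quadratic costs, and when $\mathcal O$ does not involve $u$, the *Projected* PR (P²R) of [6] minimizes $u_i$ out and leaves a function of $p_i$ with at most two pieces.

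Frangioni, Furini and Gentile [3] extended the projection to other costs and showed how to bring $u_i$ back. The resulting *Approximated* P²R (AP²R) contains only translates of the $f_i$ and linear terms. Their main result [3, Theorem 1] is that this lifting preserves the projected function. Later work addressed the loss of bound caused by constraints linking the $u_i$, by means of dual information [4] or, for quadratic problems, of a different lifting [9].

The only earlier proof of the theorem that we know is the original one. It first computes the projection by a nested case analysis. It then rewrites the result as a program with one variable per piece, and transfers optimal solutions in both directions between this program and the lifted one, whose feasible region is different.

In this paper we show that the lifted objective can instead be squeezed directly between the perspective function and the two-piece formula. In Section 2 we describe the translation by the property that is actually needed, and check that the choice made in [3] has it. In Section 3 we prove the projection formula and the theorem together, for closed convex costs on nonnegative intervals. We then draw the consequences for AP²R (§3.1) and compare the argument with earlier ones (§3.2). Intervals with a negative left endpoint, i.e., [3, Theorem 2], are treated in the appendix. The proofs use only elementary properties of convex functions.

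## 2 The breakpoint for general convex functions

We consider a single block and omit the index $i$. Let $\mathcal P=[p_{min},p_{max}]$ with $-\infty<p_{min}<p_{max}<\infty$, let $c\in\mathbb R$, and let $f$ be closed convex and finite on $(p_{min},p_{max})$. The value $+\infty$ is allowed at the endpoints, and $f(0)=0$ is not required. Except in the appendix, $p_{min}\ge0$.

Put $F=f+c$. The projection of the perspective relaxation is

$$z(p)=\min_{u\in U(p)}uF(p/u)\ ,\qquad U(p)=\{\,u\in[0,1]\ :\ p_{min}u\le p\le p_{max}u\,\}\ , \tag{3}$$

with the usual convention $0F(0/0)=0$.

**Definition 1** A point $t\in\mathcal P$ is a *breakpoint* if either $t>0$ and $t$ minimizes the average cost $F(s)/s$ over $\mathcal P\setminus\{0\}$, or $t=0$ and $F(0)\le0$.

In both cases $F(t)$ is finite.

The translation $p_{int}$ of [3] is selected by a first-order rule. There $F$ is differentiable, and the derivative of $uF(p/u)$ with respect to $u$ is $D(p/u)$, where

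$$D(s)=F(s)-sF'(s)\ .$$

The standing assumption [3, Property 1] gives $D$ at most one positive zero. If this zero exists (it is called $1/g^+$ there), $p_{int}$ is the point of $\mathcal P$ nearest to it. Otherwise, $p_{int}=p_{min}$ if $D$ is negative and $p_{int}=p_{max}$ if $D$ is positive. The next proposition serves only to show that Definition 1 covers this setting.

**Proposition 1** *A breakpoint always exists. Whenever the above rule applies, $p_{int}$ is a breakpoint.*

*Proof* If $p_{min}=0$ and $F(0)\le0$, take $t=0$. Otherwise, $F(s)/s$ is lower semicontinuous on $\mathcal P\setminus\{0\}$ and, if $p_{min}=0$, tends to $+\infty$ as $s\downarrow0$. It therefore attains its minimum.

For the second claim, the gradient inequality gives $D(s)-D(s')\ge s\,(F'(s')-F'(s))\ge0$ for $0<s<s'$, so $D$ is nonincreasing. Since $(F(s)/s)'=-D(s)/s^2$, the average cost decreases on $(p_{min},p_{int})$ and increases on $(p_{int},p_{max})$. As $F$ is closed convex, its values at the endpoints are its limits there. Thus $p_{int}$ minimizes the average cost if $p_{int}>0$. If $p_{int}=0$, then $F(s)/s$ is bounded above as $s\downarrow0$, whence $F(0)\le0$. □

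## 3 Projecting and lifting in one step

Given a breakpoint $t$, the lifted program is

$$\bar z(p)=\left\{\begin{array}{ll}\min_{u,q}& h(u,q)=F(q+t)-(1-u)F(t)\\[2pt] &(p_{min}-t)u\le q\le(p_{max}-t)u\\[2pt] &p=tu+q\ ,\quad u\in[0,1]\ .\end{array}\right. \tag{4}$$

For $t=p_{int}$ this is exactly program (22) of [3], where $F$ is denoted by $z_2$ and $F(t)$ by $z(p_{int})$. The following statement therefore contains both Proposition 1 and Theorem 1 of [3].

**Theorem 1** *Let $0\le p_{min}<p_{max}$, let $F$ be closed convex and finite on $(p_{min},p_{max})$, and let $t$ be a breakpoint. Then, for all $p\in[0,p_{max}]$,*

$$\bar z(p)=z(p)=\begin{cases}p\,F(t)/t&\text{if }0\le p<t\\ F(p)&\text{if }t\le p\le p_{max}\ .\end{cases} \tag{5}$$

*Proof* The constraints of (4) say that $u\in U(p)$ and $q=p-tu$, so (3) and (4) minimize over the same $u$. For any such $u$ write $p=us$ with $s\in\mathcal P$, taking $s=t$ if $u=0$. The objective of (3) is then $uF(s)$. The point

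$$q+t=us+(1-u)t$$

lies in $\mathcal P$ and is at least $p$, and convexity of $F$ gives

$$h(u,q)\le uF(s)\ . \tag{6}$$

Let $t>0$, and set $m=F(t)/t$ and $e(y)=F(y)-my$. On $\mathcal P$ the convex function $e$ is nonnegative and vanishes at $t$, so it is nondecreasing to the right of $t$. Hence $r=\max\{p,t\}$ minimizes $e$ among the points of $\mathcal P$ that are at least $p$, and

$$mp+e(r)\ \le\ mp+e(q+t)\ =\ h(u,q)\ \le\ uF(s)\ . \tag{7}$$

The left end of (7) is the value claimed in (5). The right end takes this same value at the feasible choice $u=p/r$, $s=r$. Both minima therefore equal it.

If $t=0$, then $q=p$ and $F(0)\le0$. The chain becomes $F(p)\le h(u,q)\le uF(s)$, with equality at $u=1$. □

**Example 1** Take the data of [3, Example 1], namely $F(p)=2p^2+8$ and $\mathcal P=[1,10]$. The average cost $2s+8/s$ is least at $t=2$, so $m=8$ and $e(y)=2(y-2)^2$. The identity in (7) reads $h(u,q)=8p+2q^2$. Solving (4) thus amounts to bringing $q=p-2u$ as close to zero as possible, which gives $z(p)=8p+2\max\{p-2,0\}^2$.

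**Example 2** Let $F(p)=\max\{1,\,p,\,3p-4\}$ and $\mathcal P=[0,3]$. The rule of [3] does not apply, because $F$ has kinks and $D$ vanishes on all of $(1,2)$. Yet every $t\in[1,2]$ is a breakpoint, and each of them gives $\bar z(p)=z(p)=\max\{p,\,3p-4\}$.

### 3.1 Consequences for AP²R

The AP²R of (1)–(2) uses the objective and constraints of (4) in each block, with $u_i$ binary. Its basic properties, stated in [3], can now be read off under the assumptions of Theorem 1:

- It is a reformulation of (1)–(2), since (6) is an equality for $u\in\{0,1\}$.
- Its continuous relaxation is never stronger than that of the PR, by (6).
- The two bounds coincide if $\mathcal O$ does not involve $u$, since each $u_i$ can then be minimized out separately and (5) applies.

### 3.2 Relationship with earlier arguments

Several ingredients above have precedents. The minimizer of the average cost is the *efficient scale* of production theory [7, §5.D], and the related economic minimum output of a generator is used in electricity pricing [1]. In [3] it is observed that, when $p_{int}=1/g^+$, the tangent at $p_{int}$ passes through the origin. Moreover, the identity in the middle of (7) appears, in other notation, in the last subcase of the proof of [3, Theorem 1]. There it serves to show that $q=0$ is optimal when $p<p_{int}$.

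Comparing a lifted objective pointwise with the perspective one is also the approach of [9, Theorems 4 and 5]. That paper treats a different, quadratic lifting, by completing a square and then matching gradients at an optimal solution.

The simplification here comes from reading $q+t$ as a convex combination of $p/u$ and $t$ that is at least $p$. This supplies both inequalities of (7), for all feasible points at once. As a result, the projection need not be computed beforehand. The decomposition lemma for piecewise-convex functions [3, Lemma 1], the auxiliary program and the two transfers of optimal solutions all disappear. The proof of Theorem 1 uses no derivatives or subgradients, and not even the convexity of $z$.

The same observation settles a small point in the original proof, which invokes $F(y)\ge my$ on all of $[0,t]$. This can fail to the left of $p_{min}$: for $F(y)=y^2+1$ and $\mathcal P=[2,3]$ one has $t=2$ and $F(1)=2<5/2=m$. No harm results, because the inequality is only needed at $q+t\in\mathcal P$.

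## 4 Conclusions

For a scalar semi-continuous variable on a nonnegative interval, the P²R formula and the exactness of its lifting both follow from the chain (7) and its degenerate form for $t=0$. Since a breakpoint exists for every closed convex cost that is finite in the interior of the interval, AP²R needs no condition on stationary points. Setting it up takes at most one univariate minimization of the average cost per block, or two if the interval has zero in its interior.

## Appendix

We now allow $p_{min}<0$. If $p_{max}\le0$, changing the sign of $p$ leads back to Theorem 1, so let $p_{min}<0<p_{max}$.

Let $t^+$ be a breakpoint of $F$ on $[0,p_{max}]$, and let $-t^-$ be a breakpoint of $s\mapsto F(-s)$ on $[0,-p_{min}]$. The points $p^\pm_{int}$ of [3] come from applying the rule of Section 2 to each half, so they qualify by Proposition 1. With $h^\pm(u,q)=F(q+t^\pm)-(1-u)F(t^\pm)$, the lifted program is

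$$\bar z(p)=\left\{\begin{array}{ll}\min& h^+(u^+,q^+)+h^-(u^-,q^-)\\[2pt] &-t^+u^+\le q^+\le(p_{max}-t^+)u^+\\[2pt] &(p_{min}-t^-)u^-\le q^-\le-t^-u^-\\[2pt] &p=t^+u^++q^++t^-u^-+q^-\\[2pt] &u^++u^-\le1\ ,\quad u^+,u^-\ge0\ .\end{array}\right. \tag{8}$$

This is program (38) of [3]. The constant $z_1^\pm(p^\pm_{int})$ used there equals $F(t^\pm)$ for $t^\pm\ne0$. For $t^\pm=0$ its formula is undefined, and we read it as $F(0)$, consistently with (4).

**Theorem 2** *Let $p_{min}<0<p_{max}$, let $F$ be closed convex and finite on $(p_{min},p_{max})$, and let $t^\pm$ be as above. Then the functions defined in (3) and (8) satisfy $\bar z(p)=z(p)$ for all $p\in\mathcal P$.*

*Proof* The set $U(p)$ does not change if $\mathcal P$ is replaced by a half, $[0,p_{max}]$ or $[p_{min},0]$, that contains $p$. Hence Theorem 1 describes $z$ on each half. Take an optimal pair $(u,q)$ for the half containing $p$, and the pair $(0,0)$, of cost zero, for the other. This shows that $\bar z(p)\le z(p)$.

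Conversely, take any feasible point of (8), let $H$ be its cost, and put $p^\pm=t^\pm u^\pm+q^\pm$. Then $p^-\le0\le p^+$ and $p=p^++p^-$. The function $z$ is convex, because the perspective of a convex function is jointly convex and partial minimization preserves convexity [8, §5]. Since $p$ and $0$ lie in $[p^-,p^+]$ and have the same sum as its endpoints,

$$z(p^+)+z(p^-)\ \ge\ z(p)+z(0)\ . \tag{9}$$

If $F(0)\ge0$, then $z(0)=0$, and Theorem 1 and (9) give $H\ge z(p^+)+z(p^-)\ge z(p)$.

If $F(0)<0$, then $F(s)/|s|\to-\infty$ as $s\to0$. This forces $t^\pm=0$, and so $z=F$ by Theorem 1. Now (9) and $u^++u^-\le1$ give

$$H=F(p^+)+F(p^-)-(2-u^+-u^-)F(0)\ \ge\ F(p)-(1-u^+-u^-)F(0)\ \ge\ z(p)\ .\qquad\square$$
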